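# A SHORT CONVERGENCE PROOF FOR SEQUENTIAL QUADRATIC PROGRAMMING WITH A PENALIZED DISPLACEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained analysis of the sequential quadratic programming method of Bonnans and Launay. As in their paper, the iterates, directions, and Hessian approximations are assumed bounded, and the linearized constraints feasible with independent active gradients. We prove that the two penalty parameters stay bounded and that the limit points are stationary and form a connected set. With a second-order correction, the strong second-order sufficient condition, a curvature condition, and a projected Dennis–Moré condition, the convergence is superlinear without strict complementarity. The printed theorem on the corrected method needs three amendments: the corrections must be bounded, the penalty update must test the corrected point, and the curvature condition must hold on the whole tangent space unless the directions are known to tend to zero. We prove the amended theorem, and show by examples that none of the amendments can be omitted.

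**Key words.** nonlinear programming, sequential quadratic programming, exact penalty function, second-order correction, superlinear convergence

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

**1.1. The problem and its quadratic model.** Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ be of class $C^2$, and let $\{1,\dots,p\}$ be the disjoint union of $I$ and $J$. Following [3], we write $z\ll0$ when $z_I\le0$ and $z_J=0$, and consider

$$(P)\qquad \min f(x)\ ;\quad g(x)\ll0 .$$

Set $L(x,\lambda):=f(x)+\lambda^tg(x)$. A point $x$ is *stationary*, with multiplier $\lambda$, if

$$\nabla_xL(x,\lambda)=0,\qquad g(x)\ll0,\qquad \lambda_I\ge0,\qquad \lambda^tg(x)=0. \tag{1}$$

Sequential quadratic programming, which goes back to Wilson [13], obtains a direction at $x$ from the model $f'(x)d+\frac12d^tBd$, with $B$ symmetric, subject to the linearized constraints. The optimality system of this subproblem is

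$$\nabla f(x)+Bd+g'(x)^t\mu=0,\qquad z:=g(x)+g'(x)d\ll0,\qquad \mu_I\ge0,\qquad \mu^tz=0. \tag{2}$$

For $d=0$ it reduces to (1).

**1.2. Local results.** Suppose that unit steps are taken and that the primal-dual sequence converges. Under linear independence of the active gradients and second-order sufficiency, Bonnans [2] characterized superlinear convergence of the primal sequence by a Dennis–Moré condition projected onto a cone of critical directions. He did not need strict complementarity. Fernández, Izmailov, and Solodov [4] removed the constraint qualification by means of an error bound, and Sarabi [12] extended their approach to composite problems.

**1.3. Globalization.** Far from a solution, steps are commonly controlled by a linesearch on the exact penalty function (Han [6])

$$\theta_r(x):=f(x)+rh(x),\qquad h(x):=\|g(x)^\sharp\|.$$

Here $z^\sharp_i=\max(z_i,0)$ for $i\in I$ and $z_i^\sharp=z_i$ for $i\in J$. The symbol $\|\cdot\|$ denotes fixed norms on $\mathbb R^p$ and $\mathbb R^n$, $\|\cdot\|_*$ is the dual norm on $\mathbb R^p$, and $|\cdot|$ is the Euclidean norm. As in [3], we assume throughout that

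$$z\mapsto\|z^\sharp\|\ \text{ is convex}, \tag{3}$$

which is true for the $\ell^q$ norms. The linesearch may reject the unit step arbitrarily near a solution (Maratos [7]). A second-order correction is the classical remedy (Mayne and Polak [8], Gabay [5]).

Bonnans and Launay [3], using a device of Bell [1], take $B=M+\alpha\,\mathrm{Id}$, where $M$ may be indefinite, and adapt both $\alpha$ and $r$. The difficulty is that these parameters can drive each other upward: a large $\alpha$ may produce a large multiplier, which raises $r$, which may shorten the step and raise $\alpha$ again. Theorem 3.1 of [3] establishes global convergence of the method without correction. Theorem 4.1 of [3] asserts global and superlinear convergence of the corrected method.

**1.4. What is proved here.** We treat the two methods together. The argument is organized around one observation: *when the unit step is refused, the predicted decrease is $O(r|d|^2)$.* Applied three times, this bounds $r$, bounds $\alpha$, and rules out the Maratos effect. In the last application it shows that a refused direction is tangent to the constraints up to $O(|d|^2)$, so that one Taylor expansion at the current point suffices.

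Several ingredients of [3] are then no longer needed: the preliminary theory for fixed $r$, the study of $d$ as $\alpha\to\infty$, the weighted estimates of tangential and normal components, Robinson's stability theorems [10], [11], and the rate theorems of [2]. No convergence or sensitivity theorem is quoted. We know of no earlier simplification of the proof in [3].

Some ingredients are borrowed, and are proved again below. The inequality (11) and the scaled merit function of §3 come from Lemmas 2.1 and 3.1 of [3]. Lemma 4.1 is an elementary case of the error bounds behind [2], [4], [12]. Expanding the Lagrangian at the corrected point is the usual way to analyze such corrections, and the connectedness argument is Ostrowski's [9].

We prove [3, Thm. 3.1] exactly as stated. Read literally, [3, Thm. 4.1] is false, and we prove it with the following three amendments. Each supplies a property that the original proof uses.

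(a) *The corrections are bounded.* This is taken for granted in the proof in [3], but does not follow from the stated hypotheses (Example 5.1).

(b) *The update of $r$ tests the first trial point of the linesearch.* This is how [3] describes the rule in words. Its formula (15), carried over unchanged to the corrected method, would test the uncorrected point, and the theorem would fail (Example 5.2).

(c) *The curvature condition must make the minimal-norm direction small.* If it is imposed only along the tangential part of the computed direction, as in [3, (30)], it does not (Example 5.3). Under that weak condition we prove that the steps are eventually all unit if and only if the directions tend to zero. We also prove that the minimal-norm directions do tend to zero when the condition holds on the whole tangent space.

The extension of Newton's method in [3, Thm. 4.2] follows, with amendments (a) and (b).

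## 2. The algorithm and its basic estimates

At iteration $k$ we put $B^k:=M^k+\alpha_k\mathrm{Id}$ and take a solution $(d^k,\mu^k)$ of (2) with $(x,B)=(x^k,B^k)$. We denote the corresponding $z$ by $z^k$. In the *plain* method, $v^k:=0$. In the *corrected* method, $v^k$ solves

$$\min_v\|v\|\ ;\quad q:=g(x^k+d^k)+g'(x^k)v\ll0,\quad q_i=0\ \text{ whenever }\mu_i^k>0, \tag{4}$$

and $v^k:=0$ if (4) is infeasible. Define

$$x^k(\rho):=x^k+\rho d^k+\rho^2v^k,\qquad \Delta_k(r):=rh(x^k)-f'(x^k)d^k .$$

Fix $\gamma\in(0,\frac12)$, $\beta,\varepsilon_3\in(0,1)$, and $0<\varepsilon_1<\varepsilon_2$. The pair $(r,\rho)$ is *acceptable* at iteration $k$ if

$$\Delta_k(r)\ge\|d^k\|^3\quad\text{and}\quad \theta_r(x^k(\rho))\le\theta_r(x^k)-\gamma\rho\Delta_k(r). \tag{5}$$

**Algorithm** (plain: [3, Algorithm 2]; corrected: [3, Algorithm 3]).

0. Choose $x^0$, a symmetric $M^0$, and $\alpha_0\ge0$. Set $k\leftarrow0$.
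1. Compute $d^k,\mu^k,v^k$. If $k=0$, set $r_{-1}:=\|\mu^0\|_*+1$.
2. If $(r_{k-1},1)$ is acceptable, set $r_k:=r_{k-1}$. Otherwise call iteration $k$ a *failure*, and set
$$r_k:=\max\big(r_{k-1},\lfloor\|\mu^k\|_*+2\rfloor\big). \tag{6}$$
3. If $\Delta_k(r_k)<\|d^k\|^3$, set $\rho_k:=0$ (*null step*). Otherwise let $\rho_k$ be the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ such that $(r_k,\rho)$ is acceptable. Set $x^{k+1}:=x^k(\rho_k)$.
4. Choose a symmetric $M^{k+1}$, and choose $\alpha_{k+1}\in[0,\alpha_k+\varepsilon_2]$ such that $\alpha_{k+1}\le\alpha_k/2$ if $\rho_k=1$, and $\alpha_{k+1}\ge\alpha_k+\varepsilon_1$ if $\rho_k\le\varepsilon_3$. Increase $k$ and go to 1.

The sequence $\{r_k\}$ is nondecreasing and at least 1. It takes an integer value after each increase, so it is either eventually constant or tends to infinity. Note also that $\rho_k<1$ only at failures.

We consider an infinite run, and assume that

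$$\{x^k\},\ \{d^k\},\ \{M^k\},\ \{v^k\}\ \text{ are bounded}, \tag{7}$$

and that, for every $x$,

$$\begin{array}{l}\text{the system }g(x)+g'(x)d\ll0\text{ is solvable, and at each}\\ \text{solution }d\text{ its active gradients are linearly independent.}\end{array} \tag{8}$$

Apart from the bound on $v^k$, which is vacuous for the plain method, these are hypotheses (7) and (8) of [3].

We abbreviate

$$\delta_k:=|d^k|,\qquad h_k:=h(x^k),\qquad m_k:=\|\mu^k\|_*,\qquad \Delta_k:=\Delta_k(r_k),$$

$$\sigma_k:=(\mu^k)^t\big(g(x^k)^\sharp-g(x^k)\big)=\sum_{i\in I}\mu_i^k\max(0,-g_i(x^k))\ge0 .$$

The letters $c$ and $C$ denote positive constants, independent of $k,r,\rho$, whose values may change from line to line.

**Lemma 2.1.** *Under (7) and (8), problem (4) is feasible whenever $\delta_k$ is small enough, and*

$$m_k\le C\,|\nabla f(x^k)+B^kd^k|,\qquad |v^k|\le C\delta_k^2 . \tag{9}$$

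*The first estimate needs only (8) and the boundedness of $\{x^k\}$ and $\{d^k\}$.*

*Proof.* There is $\eta>0$ such that, for all $k$,

$$|g'(x^k)^t\nu|\ge\eta|\nu|\quad\text{for every }\nu\text{ supported in }A_k:=\{i\ ;\ |z_i^k|\le\eta\}.$$

Otherwise let $\eta\to0$ and take a limit point $(x,d,\nu)$ of counterexamples with $|\nu|=1$. Then $g(x)+g'(x)d\ll0$, the vector $\nu$ is supported on the active constraints of this system, and $g'(x)^t\nu=0$, contrary to (8). Taking $\nu=\mu^k$ gives the first estimate.

The same inequality shows that $g'_{A_k}(x^k)$ has a right inverse of norm at most $1/\eta$. Since $g(x^k+d^k)-z^k=O(\delta_k^2)$, there is $u=O(\delta_k^2)$ such that $g(x^k+d^k)+g'(x^k)u$ agrees with $z^k$ on $A_k$. Its other components are at most $-\eta+O(\delta_k^2)$. So $u$ is feasible for (4) when $\delta_k$ is below a fixed threshold, and then $v^k=O(\delta_k^2)$. Above the threshold this estimate follows from (7). □

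*Remark 2.1.* The bound on $v^k$ can be enforced by resetting $v^k$ to zero whenever $\|v^k\|>\|d^k\|$. By the proof just given, this does not happen for small $d^k$, and all our results remain valid.

**Lemma 2.2.** *Assume (7) and (8). For $r\ge1$ and $\rho\in[0,1]$,*

$$\theta_r(x^k(\rho))\le\theta_r(x^k)-\rho\Delta_k(r)+Cr\rho^2\delta_k^2 . \tag{10}$$

*For every $r\ge0$,*

$$\Delta_k(r)=rh_k-(\mu^k)^tg(x^k)+(d^k)^tB^kd^k\ \ge\ (r-m_k)h_k+\sigma_k+(d^k)^tB^kd^k. \tag{11}$$

*At a failure,*

$$\delta_k>0,\qquad \Delta_k(r_{k-1})\le Cr_{k-1}\delta_k^2,\qquad r_k\ge m_k+1. \tag{12}$$

*At a non-null step the linesearch terminates, and*

$$\rho_k\ge c\,\Delta_k/r_k. \tag{13}$$

*Proof.* By (9) and Taylor's formula,

$$f(x^k(\rho))=f(x^k)+\rho f'(x^k)d^k+O(\rho^2\delta_k^2),$$

$$g(x^k(\rho))=(1-\rho)g(x^k)+\rho z^k+O(\rho^2\delta_k^2).$$

The function in (3) is convex, Lipschitz, and zero at $z^k$. This gives (10).

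To obtain the equality in (11), multiply the first equation of (2) by $d^k$ and use $(\mu^k)^tz^k=0$. The inequality follows from $(\mu^k)^tg(x^k)^\sharp\le m_kh_k$.

If $d^k=0$, then $v^k=0$ and $h_k=0$, so every pair is acceptable. In general, by (10), the second inequality in (5) can be violated only if

$$(1-\gamma)\Delta_k(r)<Cr\rho\delta_k^2 .$$

The first can be violated only if $\Delta_k(r)<\|d^k\|^3\le C\delta_k^2$. With (6), this proves (12), and it shows that the linesearch terminates. If $0<\rho_k<1$, the last display holds with $(r,\rho)=(r_k,\rho_k/\beta)$, which gives (13). If $\rho_k=1$, then (13) holds because $\Delta_k/r_k$ is bounded. □

## 3. Global convergence

Let $N$ be the set of iterations at which the step is not null.

**Theorem 3.1.** *Assume (7) and (8). For both the plain and the corrected method:*

(i) *$\{r_k\}$ is eventually constant, and $\{\alpha_k\}$ and $\{\mu^k\}$ are bounded;*

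(ii) *$N$ is infinite and $d^k\to0$ along $N$. The limit points of $\{x^k\}$ are stationary and form a connected set.*

*Proof.* (a) *The scaled decrease tends to zero.* Let $f_*:=\inf_kf(x^k)$ and

$$W_k:=h_k+\frac{f(x^k)-f_*}{r_k}\ge0 .$$

As $r_{k+1}\ge r_k$, step 3 gives

$$W_{k+1}\le\frac{\theta_{r_k}(x^{k+1})-f_*}{r_k}\le W_k-\gamma\rho_k\frac{\Delta_k}{r_k}.$$

Summing and using (13), we obtain

$$\sum_{k\in N}(\Delta_k/r_k)^2<\infty. \tag{14}$$

(b) *$\{r_k\}$ is bounded.* Suppose that $r_k\to\infty$, and consider only the indices with $r_k>r_{k-1}$. They are failures, and $m_k\ge r_k-2\to\infty$.

From (9) we have $m_k\le C(1+\alpha_k\delta_k)$. From (11) with $r=0$ we have $\alpha_k\delta_k^2\le m_kh_k+C\delta_k$. Together these give $m_k\delta_k\le C\delta_k+Cm_kh_k$. Hence, for large $k$,

$$0<\delta_k\le Ch_k. \tag{15}$$

Divide the middle inequality of (12) by $r_{k-1}$ and use (15):

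$$h_k\le C\Big(\delta_k^2+\frac{\delta_k}{r_{k-1}}\Big)\le Ch_k\Big(h_k+\frac1{r_{k-1}}\Big).$$

Thus $\liminf h_k>0$, and so $\Delta_k/r_k=h_k+O(1/r_k)$ has a positive lower limit. In particular $\Delta_k\to\infty$, so these indices eventually belong to $N$. This contradicts (14). Therefore $r_k$ equals a constant $r$ for large $k$.

(c) *$\{\alpha_k\}$ is bounded.* At a failure with $k$ large, (11) and (12) give

$$(\alpha_k-C)\delta_k^2\le(d^k)^tB^kd^k\le\Delta_k\le C\delta_k^2,\qquad\delta_k>0 .$$

So $\alpha_k\le C$ and $\alpha_{k+1}\le C+\varepsilon_2$. At any other iteration $\rho_k=1$ and $\alpha_{k+1}\le\alpha_k/2$. Hence $\{\alpha_k\}$ is bounded, and by (9) so is $\{\mu^k\}$.

(d) *Limit points.* Each null step raises $\alpha_k$ by at least $\varepsilon_1$, so $N$ is infinite. Along $N$ we have $\|d^k\|^3\le\Delta_k\to0$, by (14). Null steps do not move the iterate, so every limit point of $\{x^k\}$ is a limit point along $N$. Passing to the limit in (2) shows that it is stationary.

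Finally, $x^{k+1}-x^k\to0$ by (9). Suppose that the set of limit points were the union of two disjoint nonempty compact sets. The bounded sequence $\{x^k\}$ would cross the gap between them infinitely often with vanishing steps, and would have a limit point in the gap. So the set is connected. □

## 4. Superlinear convergence

In this section (7) and (8) are in force. Let $\bar x$ be a limit point of $\{x^k\}$, let $\bar\lambda$ be its multiplier, and put $H:=\nabla_x^2L(\bar x,\bar\lambda)$. Define

$$A:=\{i\ ;\ g_i(\bar x)=0\},\qquad I^*:=J\cup\{i\in I\ ;\ \bar\lambda_i>0\}\subset A,$$

$$T(x):=\ker g'_{I^*}(x),\qquad \mathcal C(x):=\{u\in T(x)\ ;\ g_i'(x)u\le0,\ i\in A\setminus I^*\}.$$

Let $P_x$ be the Euclidean projection onto the cone $\mathcal C(x)$, and let $d_T^k$ be the Euclidean projection of $d^k$ onto $T(x^k)$. We assume the strong second-order sufficient condition

$$u^tHu>0\quad\text{for all }u\in T(\bar x)\setminus\{0\}. \tag{16}$$

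By compactness of the unit sphere, it implies that, for $x$ near $\bar x$,

$$u^tHu\ge c|u|^2\quad\text{for all }u\in T(x). \tag{17}$$

With $\kappa:=1/(2(1-\gamma))<1$ and a fixed $\varepsilon_0>0$, the *curvature condition* of [3] for a vector $u$ reads

$$u^tB^ku\ge\kappa\,u^tHu+\varepsilon_0|u|^2. \tag{18}$$

By (8) at $(\bar x,0)$, the matrix $g'_A(x)$ has a uniformly bounded right inverse for $x$ near $\bar x$. We will use the following consequence several times.

(F) *Let $x\to\bar x$ and $d\to0$, with $B$ bounded. If the first equation of (2) holds and $\mu$ is supported in $A$, then $\mu\to\bar\lambda$.*

If all of (2) holds, then $z\to g(\bar x)$, so $\mu$ is indeed eventually supported in $A$. In that case (F) and complementarity also give $z_{I^*}=0$ eventually.

Our first lemma yields both the isolation of $\bar x$ and the rates of convergence.

**Lemma 4.1.** *Assume (16). Consider any sequence of solutions $(x,B,d,\mu)$ of (2) with $e:=x-\bar x\to0$, $d\to0$, and $B$ bounded. Then, eventually,*

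$$|e+d|\le C\,\big|P_x[(H-B)d]\big|+o(|e|). \tag{19}$$

*If the second derivatives of $f$ and $g$ are locally Lipschitz, then also*

$$|e+d|+|\mu-\bar\lambda|\le C\big(|(H-B)d|+|e|^2\big). \tag{20}$$

*Proof.* Since $g_A(\bar x)=0$, we have $g_A'(x)(e+d)=z_A+O(|e|^2)$. Hence there is $w=e+d+O(|e|^2)$ with $g'_A(x)w=z_A$. As $z\ll0$ and $z_{I^*}=0$, we have $w\in\mathcal C(x)$ and

$$(\mu-\bar\lambda)^tg'(x)w=(\mu-\bar\lambda)^tz=0 .$$

Since $\nabla_xL(x,\bar\lambda)=He+o(|e|)$, the first equation of (2) becomes

$$Hw+g'(x)^t(\mu-\bar\lambda)=(H-B)d+o(|e|). \tag{21}$$

Multiply by $w$. Use (17), together with the inequality $w^ty\le w^tP_xy$, which holds for all $y$ because $w$ lies in the closed convex cone $\mathcal C(x)$. We get

$$c|w|^2\le|w|\,\big(|P_x[(H-B)d]|+o(|e|)\big),$$

which is (19). In the Lipschitz case each $o(|e|)$ is $O(|e|^2)$, and (21) then gives the bound on $\mu-\bar\lambda$. □

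**Proposition 4.1.** *Consider the corrected method, and assume (16). Let $K$ be an infinite set of indices along which $x^k\to\bar x$, $d^k\to0$, and (18) holds for $u=d_T^k$. Then $\rho_k=1$ for all large $k\in K$.*

*Proof.* It suffices to show that $K$ contains only finitely many failures. Suppose otherwise, keep only the failures, and drop the index $k$. By Theorem 3.1 we may assume that $r_{k-1}=r_k=r$, and $B$ is bounded. By (F), $\mu\to\bar\lambda$. We show that both inequalities in (5) hold for $(r,1)$, which is a contradiction.

(a) *The direction is almost tangent.* By (11) and (12), $\delta>0$ and

$$h(x)+\sigma+d^tBd\le\Delta\le C\delta^2 .$$

So $h(x)+\sigma=O(\delta^2)$. Now $h(x)$ controls $g_J(x)$ and the positive part of $g_I(x)$. For $i\in I^*\cap I$, the multiplier $\mu_i$ stays away from zero, so $\sigma$ controls the negative part of $g_i(x)$. Hence $g_{I^*}(x)=O(\delta^2)$.

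As $z_{I^*}=0$, it follows that $g'_{I^*}(x)d=O(\delta^2)$, and therefore $d-d_T=O(\delta^2)$. By (18),

$$\Delta\ge d^tBd\ge\kappa\,d_T^tHd_T+\varepsilon_0\delta^2+O(\delta^3). \tag{22}$$

In view of (17), $\Delta\ge\|d\|^3$ for large $k$.

(b) *The decrease is sufficient.* By Lemma 2.1, $v$ solves (4) and $v=O(\delta^2)$. Put $y:=x+d+v$. The vector $q$ of (4) satisfies $q\ll0$, $\mu^tq=0$, and $g(y)=q+O(\delta^3)$. Thus $h(y)$ and $\mu^tg(y)$ are $O(\delta^3)$.

Expand $L(\cdot,\mu)$ at $x$, where its gradient is $-Bd$, and use the equality in (11):

$$\begin{aligned}\theta_r(y)&=L(y,\mu)+O(\delta^3)\\&=L(x,\mu)-d^tBd+\tfrac12d^tHd+o(\delta^2)\\&=\theta_r(x)-\Delta+\tfrac12d_T^tHd_T+o(\delta^2).\end{aligned}$$

Since $(1-\gamma)\kappa=\frac12$, (22) gives

$$\theta_r(y)-\theta_r(x)+\gamma\Delta\le-(1-\gamma)\varepsilon_0\delta^2+o(\delta^2)<0$$

for large $k$. □

We say that the *minimal-norm rule* is used if $d^k$ has least norm among the solutions of (2) at $(x^k,B^k)$.

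**Lemma 4.2.** *Assume (16) and the minimal-norm rule. Let $K$ be an infinite set of indices along which $x^k\to\bar x$ and (18) holds for all $u\in T(x^k)$. Then $d^k\to0$ along $K$.*

*Proof.* We drop the index and exhibit solutions of (2) that tend to zero. Choose $a\to0$ with $g_A(x)+g_A'(x)a=0$, and minimize $Q(d):=f'(x)d+\frac12d^tBd$ over $a+\mathcal C(x)$. This set is defined by the linearized constraints with indices in $A$, those in $I^*$ being taken as equalities.

For $u\in\mathcal C(x)$ we have $\bar\lambda^tg'(x)u=0$. So, by (17) and (18),

$$Q(a+u)-Q(a)=\big(\nabla_xL(x,\bar\lambda)+Ba\big)^tu+\tfrac12u^tBu\ge-o(1)|u|+\tfrac12\varepsilon_0|u|^2 .$$

Hence a minimizer $\tilde d$ exists, and $\tilde d\to0$. The constraints being affine, it has a multiplier $\tilde\mu$, supported in $A$ and nonnegative on $A\setminus I^*$. By (F), $\tilde\mu\to\bar\lambda$, so eventually $\tilde\mu_I\ge0$. The linearized constraints outside $A$ eventually hold strictly at $\tilde d$. Thus $(\tilde d,\tilde\mu)$ solves (2). □

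**Theorem 4.1.** *Consider the corrected method under (7) and (8), so that the conclusions of Theorem 3.1 hold. Let $\bar x$ be a limit point of $\{x^k\}$ that satisfies (16). Then:*

(i) *$x^k\to\bar x$.*

(ii) *If (18) holds for $u=d_T^k$ and all large $k$, then $\rho_k\in\{0,1\}$ for large $k$. Moreover, $\rho_k=1$ for all large $k$ if and only if $d^k\to0$.*

(iii) *If the minimal-norm rule is used, and (18) holds for all $u\in T(x^k)$ and all large $k$, then $\rho_k=1$ for all large $k$.*

(iv) *If $\rho_k=1$ for all large $k$, and $P_{x^k}[(H-M^k)d^k]=o(|d^k|)$, then $x^k\to\bar x$ superlinearly.*

*Proof.* (i) Suppose that stationary points $x\ne\bar x$ tend to $\bar x$. Then (19) with $d=0$ and $B=0$ gives $|e|=o(|e|)$, which is absurd. So $\bar x$ is isolated in the connected set of limit points, and is therefore the only one.

(ii) Proposition 4.1 with $K=N$ gives the first claim. If $d^k\to0$, apply it with $K$ the set of all large indices. The converse is contained in Theorem 3.1(ii).

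(iii) Combine (i), Lemma 4.2, and (ii).

(iv) Here $d^k\to0$ by Theorem 3.1(ii), and $\alpha_k\to0$ by step 4. Put $e^k:=x^k-\bar x$. Since $P_{x^k}$ is nonexpansive, (19) gives

$$|e^k+d^k|=o(\delta_k)+o(|e^k|).$$

As $\delta_k\le|e^k|+|e^k+d^k|$, we deduce $\delta_k=O(|e^k|)$. Then, by (9), $e^{k+1}=e^k+d^k+v^k=o(|e^k|)$. □

We now turn to the Newton variant of [3]. With $\xi_k:=\alpha_k\|d^k\|+\|M^kd^k\|$, it takes

$$M^{k+1}:=\nabla_x^2L(x^{k+1},\lambda^{k+1}),\qquad \lambda^{k+1}:=\begin{cases}\mu^k&\text{if }\xi_k\le1,\\ \mu^k/(1+\xi_k)&\text{otherwise,}\end{cases} \tag{23}$$

and $\alpha_{k+1}:=0$ whenever $\rho_k=1$.

**Theorem 4.2.** *Consider the corrected method with these choices. Assume (8), and that $\{x^k\}$, $\{d^k\}$, and $\{v^k\}$ are bounded. Then the conclusions of Theorem 3.1 hold.*

*Suppose in addition that the second derivatives of $f$ and $g$ are locally Lipschitz, that the minimal-norm rule is used, and that a limit point $\bar x$ satisfies (16). Then $(x^k,\lambda^k)\to(\bar x,\bar\lambda)$ quadratically.*

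*Proof.* The first estimate of (9) gives $m_k\le C(1+\xi_k)$. So $\{\lambda^k\}$ and $\{M^k\}$ are bounded, and (7) holds. This proves the first assertion.

For the second, $x^k\to\bar x$ by Theorem 4.1(i). Along $N$ we have $d^k\to0$, hence $\xi_k\to0$ and $\mu^k\to\bar\lambda$, and so $M^{k+1}\to H$. By (17) and $\kappa<1$, for a suitable $\varepsilon_0$, condition (18) holds on $T(x^k)$ for all large $k\in N+1$. Lemma 4.2 and Proposition 4.1 show that $\rho_k=1$ for these $k$. In particular they belong to $N$. By induction, $\rho_k=1$, $\alpha_k=0$, and $\lambda^{k+1}=\mu^k$ for all large $k$.

Put $E_k:=|e^k|+|\lambda^k-\bar\lambda|$, which tends to zero. Since $H-M^k=O(E_k)$, (20) gives

$$|e^k+d^k|+|\lambda^{k+1}-\bar\lambda|\le C(E_k\delta_k+E_k^2).$$

Hence $\delta_k=O(E_k)$ and, by (9), $E_{k+1}=O(E_k^2)$. □

## 5. Why the amendments are needed

The examples below are not used in the proofs above. In each of them $x=(s,y)\in\mathbb R^2$, and the corrected method is run.

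**Example 5.1** (unbounded corrections). Take $\beta=\varepsilon_3=\frac12$, the $\ell^1$ norm on the constraint space, and the Euclidean norm on $x$. Let $\tau_k:=2^{-k-2}$, $s_0:=1$, and $s_{k+1}:=(1-\tau_k)s_k$. Then $s_k$ decreases to some $\hat s>0$, and

$$s_k=\hat s/F(\tau_k),\qquad F(\tau):=\prod_{j\ge0}(1-2^{-j}\tau).$$

On $(-1,1)$ the function $F$ is smooth and positive, with $F'<0$. So there is a smooth $\omega:\mathbb R\to\mathbb R$ with $\omega(s_k)=\tau_k$, $\omega'(s_k)>0$, and $\omega(0)^2=8$. Put $b:=\omega^2/4$. Let $\psi$ be smooth, even, and zero on $[-1,1]$, with $\psi'>0$ on $(1,\infty)$ and $\psi(7)\ge3$. Consider

$$f=0,\qquad g_1=s=0,\qquad g_2=b(s)y^2+\psi(y)-1\le0 .$$

Wherever $\partial_yg_2=0$, we have $g_2=-1$ and $\nabla g_2=0$. Hence (8) holds.

Take $M^k=0$, $\alpha_0=1$, and $x^0=(1,1)$. If $x^k=(s_k,y_k)$ with $y_k=\pm1$, then

$$d^k=(-s_k,0),\qquad g(x^k+d^k)=(0,1),\qquad v^k=(0,-2y_k/\tau_k^2),\qquad \Delta_k=r_ks_k\ge\|d^k\|^3 .$$

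A step $\rho\ge2\tau_k$ leads to $|y|\ge7$, where $h\ge2>h_k$, and is refused. The step $\rho=\tau_k$ leads to $(s_{k+1},-y_k)$, where $h=(1-\rho)h_k$, and is accepted. So $\alpha_k\to\infty$, and the limit points are the two infeasible points $(\hat s,\pm1)$. Yet $\{x^k\}$, $\{d^k\}$, and $\{M^k\}$ are bounded.

**Example 5.2** (testing the uncorrected point). Suppose that step 2 tests $x^k+d^k$ in place of $x^k(1)$. Take $\gamma=\frac14$, $\beta=\frac34$, $\varepsilon_3=\frac12$, the absolute value on $\mathbb R$, and the $\ell^1$ norm on $x$. Consider

$$f=\tfrac12s^2-2g,\qquad g=y+s^2=0 .$$

Here $\bar x=0$, $\bar\lambda=2$, $H=\operatorname{diag}(1,0)$, and (8) and (16) hold.

Let $x=(s,-\frac35s^2)$ with $s>0$ small, and let $r=1$, $\alpha=\frac12$, $M=\operatorname{diag}(1,-\frac12)$. The unique direction is $d=(-\frac23s,\frac{14}{15}s^2)$, and

$$v=(0,-\tfrac49s^2),\qquad\Delta=\tfrac4{15}s^2,\qquad\theta_1(x(\rho))=\theta_1(x)-\rho\Delta+\tfrac29\rho^2s^2 .$$

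Since $\theta_1(x+d)<0<\theta_1(x)-\gamma\Delta$, the test is passed and $r$ stays equal to 1. But the linesearch accepts exactly the steps $\rho\le\frac9{10}$. It returns $\rho=\frac34$, and the new point has the same form, with $s/2$ in place of $s$. Step 4 allows us to keep $\alpha=\frac12$.

To start the run with $r_{-1}=1$, choose a symmetric $B^0$ that is positive definite on $\ker g'(x^0)$ and satisfies $B^0d=-\nabla f(x^0)$ for the same $d$. This is possible because $d\notin\ker g'(x^0)$, and it gives $\mu^0=0$.

For $k\ge1$, condition (18) holds on all of $T(x^k)$ with $\varepsilon_0=\frac12$, and $(H-M^k)d^k=O(\delta_k^2)$. Nevertheless $\rho_k=\frac34$ for all $k$, and the convergence is only linear.

**Example 5.3** (curvature along $d_T^k$ only). Take Euclidean norms, $\varepsilon_1=1$, and $\varepsilon_2=2$. Consider

$$f=\tfrac12s^2+y,\qquad g=-y\le0 .$$

Here $\bar x=0$, $\bar\lambda=1$, $H=\operatorname{diag}(1,0)$, and $T(x)=\mathcal C(x)$ is the $s$-axis. Conditions (8) and (16) hold. Start from $x^0=(1,0)$ with $\alpha_0=1$. All iterates will have the form $(s,0)$ with $0<s\le1$, and all corrections will be zero.

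For even $k$ we have $\alpha_k=1$, and we choose $M^k=H$. The unique direction is $d^k=(-s/2,0)$. The unit step is accepted, and we set $\alpha_{k+1}=0$.

For odd $k$ we choose

$$M^k=\begin{pmatrix}0&-s\\-s&-1\end{pmatrix}.$$

The only solution of (2) is $d^k=(0,1)$, $\mu^k=0$. Then $\Delta_k=-1$, the step is null, and we set $\alpha_{k+1}=1$.

Hypothesis (7) and the minimal-norm rule are satisfied. Condition (18) holds for $u=d_T^k$ with $\varepsilon_0=1$ at every iteration, since $d_T^k=0$ for odd $k$. The vector $P_{x^k}[(H-M^k)d^k]$ equals $0$ for even $k$ and $(s,0)$ for odd $k$, so it is $o(|d^k|)$. Nevertheless every second step is null, and the error is only halved every two iterations.
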